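# Data Races, Actual Running Time, and the Price of Space Reuse over Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reducer spends extra memory so that associative and commutative updates to one cell can proceed in parallel without racing. Das et al. (SPAA 2019) asked how a budget of $B$ extra cells should be spent to minimize a program's running time. To avoid a global memory manager, they proposed routing the cells along paths of the program's dependency DAG. Their algorithms optimize an upper bound on the running time, and we show that the best routing for that bound can be $\Omega(B)$ times slower than necessary.

We study the running time itself. We assume that the DAG is known offline, updates and merges take unit time, and processors are unlimited. Reducers may have any shape.

First, we determine the price of giving up the global manager. Any execution that takes time $T$ with $B$ globally managed cells can be replayed with $B'$ cells routed along paths in time at most $(1+\frac{B}{B'+1})T$. This factor is best possible for all $B$ and $B'$. With equal budgets it is $2-\frac1{B+1}$.

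Second, we compute in polynomial time a path-routed execution within a factor $15/4$ of the globally managed optimum. With $\lceil 4B/\varepsilon\rceil$ cells the factor becomes $2+\varepsilon$.

Third, a factor $2-\varepsilon$ is NP-hard to achieve, even with a global manager and any constant multiple of the budget. Thus, when a constant-factor increase in space is allowed, the approximation threshold is exactly $2$. The same threshold holds when space cannot be reused.

## 1 Introduction

Two logically parallel instructions race when they touch the same memory cell and one of them writes to it. If the writes are associative and commutative updates, a lock restores correctness, but the updates then wait in line. A reducer [9] shortens the line by collecting updates in several extra cells and merging the partial results.

Das, Tsai, Duppala, Lynch, Arkin, Chowdhury, Mitchell and Skiena [5] model this tradeoff by a directed acyclic graph (DAG). Its vertices are memory locations, and an arc $(u,v)$ is an update of $v$ that needs the final value of $u$. They ask how to spend $B$ extra cells under three policies:

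- Each cell serves a single vertex.
- A global memory manager lends cells and takes them back.
- Each cell travels along a source-to-sink path and serves the vertices that it meets.

The third policy is their proposal. Space is handed on together with the data, so there is no central allocator to become a bottleneck. Its value depends on a question that they do not answer.

**Question 1.1.** *How much time is lost by routing space along paths instead of managing it globally?*

The objective in [5] is the *makespan*. Each vertex is charged the time its reducer would need if all its updates arrived together, and the charges are summed along a longest path. In an actual run, a vertex can process early updates while it waits for late ones.

For example, take vertices $u_0,\dots,u_n$ with an arc $(u_i,u_j)$ whenever $i<j$, as in a simple dynamic program. Without extra space the makespan is $n(n+1)/2$, but the program finishes at time $n$. Space spent on this part of a program reduces the makespan and saves no time. Appendix A turns this into the following statement.

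**Observation 1.1.** *For every power of two $B\ge2$ there is a DAG on which every routing of $B$ cells that minimizes the makespan under recursive binary splitting runs at least $B/2$ times slower than the best routing.*

Using no extra space at all loses a factor of at most $B+1$ (Theorem 3.3). Guarantees for the makespan therefore leave the original question open.

**Question 1.2.** *How well can the actual running time be minimized in polynomial time?*

We answer Question 1.1 exactly. For Question 1.2 we find the best possible ratio when a constant-factor increase in space is allowed. As in [5], the DAG is known offline, each update takes unit time, and processors are unlimited. Our algorithms, and the optima they compete with, may use reducers of any shape.

The answer to Question 1.1 is an analogue for space of the bounds of Graham [11] and Brent [3]. If a vertex applies $m\ge1$ updates in one step, count $m-1$ *races*. Theorem 3.2 shows that any execution with running time $T$ and $R$ races, however much space it uses, can be replayed with $B$ path-routed cells in time at most
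$$T+\frac{R}{B+1}.$$
It follows that reuse over paths loses a factor of at most $2-\frac1{B+1}$ against a global manager. This factor is tight for every $B$.

Table 1 gives our answers to Question 1.2.

| Policy | Time achieved with $B$ cells | Cells sufficient for time $(2+\varepsilon)\,\mathrm{OPT}$ | Time $(2-\varepsilon)\,\mathrm{OPT}$ with $cB$ cells |
|---|---|---|---|
| No reuse | $6\,\mathrm{OPT}$ | $6B/\varepsilon^2$ | NP-hard |
| Global reuse | $\frac{15}4\,\mathrm{OPT}$ | $\lceil4B/\varepsilon\rceil$ | NP-hard |
| Reuse over paths | $\frac{15}4\,\mathrm{OPT}$ | $\lceil4B/\varepsilon\rceil$ | NP-hard |

*Table 1. Polynomial-time guarantees and hardness. OPT is the least running time with $B$ cells, and $\varepsilon\in(0,1)$ and $c\ge1$ are arbitrary constants. The guarantees in the last row hold even against the globally managed optimum.*

### Related Work

For the makespan with reuse over paths, Das et al. [5] prove strong NP-hardness and give ratios $4$ and $5$ for recursive binary and multiway reducers. For general duration functions they give a bi-criteria algorithm, building on Skutella [16]. They also rule out ratios below $2$ for general duration functions with the budget fixed. They give no hardness of approximation for reducers. Since our objective is different, their ratios and ours are not directly comparable.

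The makespan problem with global reuse is a form of moldable scheduling with precedence constraints. For monotone jobs, Jansen and Ohnesorge [13] recently gave a $(2+\varepsilon)$-approximation and matching NP-hardness. For jobs with fixed resource demands, Das and Sun [6] rule out constant ratios unless P = NP. In both models a job starts only after all its predecessors finish, whereas our vertices work while their inputs are still arriving. Charging for the queue at a memory cell goes back at least to the queue-write PRAM [10].

Our Lemma 3.1 is an integral relative of entropy splitting [4]. Its proof uses minimum-cost flow potentials, as in Frank's work on chains and antichains [8]. Prasanna and Musicus [14] treat processors as a flow through a task graph. Closest to our use, Jansen and Ohnesorge [13] choose time windows for moldable jobs by a minimum-cost flow, and then schedule on a shared pool of machines. We apply the flow to the individual steps of an execution, so that its units become the routes of the cells.

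Our linear programs use averaged completion-time inequalities in the style of Queyranne [15] and Hall et al. [12]. The Fibonacci merging pattern resembles broadcast trees in the postal model [1]. The hardness proof uses the known fact that suitably scaled uniform random variables can be coupled to have constant sum; see Wang and Wang [17]. Its tracking of pairs of candidates is in the spirit of coding with feedback [2].

## 2 Preliminaries, Problem Formulation

The input is a budget $B$ and a DAG $D=(V,E)$ with a single source $s$ and a single sink $t\ne s$. Parallel arcs represent repeated updates and are listed explicitly. The in-degree of $v$ is $d_v$. We write $x_+=\max\{x,0\}$.

**Executions.** Step $i$ runs from time $i-1$ to time $i$. Every vertex permanently holds its *home cell*. Extra cells are initially empty. In each step an extra cell is held by at most one vertex, and only empty cells can change hands. A vertex $v$ has two operations, each taking one step.

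- An *update* applies a not yet applied arc $(u,v)$ to a cell held by $v$. Vertex $u$ must be finished when the step begins.
- A *merge* combines a nonempty extra cell held by $v$ into another cell held by $v$, and empties the first cell.

A cell takes part in at most one operation per step. Reading finished vertices is unrestricted, and so is the number of simultaneous operations.

The *live* cells of $v$ are its home cell and the nonempty extra cells it holds. Once all its incoming arcs are applied and only its home cell is live, $v$ may be declared finished. Let $C_v$ be the time at which this happens, with $C_s=0$. The *running time* is $C_t$. Both reducers of [5] are sequences of these operations.

**Policies.** With *no reuse*, each extra cell stays with one vertex. With *global reuse*, empty cells may be reassigned arbitrarily between steps. With *reuse over paths*, each cell is given an $s$–$t$ path. If that path contains $(u,v)$, then $v$ holds the cell from time $C_u$ to time $C_v$.

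The optimal running times with $B$ extra cells satisfy
$$T_{\rm glob}(B)\le T_{\rm path}(B)\le T_{\rm none}(B).$$
For the second inequality, route each cell into its owner from the owner's earliest-finishing predecessor.

**Race count.** Let $m_{v,i}$ be the number of updates that $v$ applies in step $i$. Put $R_v=\sum_i(m_{v,i}-1)_+$ and $R=\sum_vR_v$. Simultaneous updates need distinct cells, so an execution with $B$ extra cells has
$$R\le B\,C_t. \tag{1}$$
Any $j$ steps contain at most $j+R_v$ updates of $v$. In particular,
$$C_v\ \ge\ \min_{(u,v)\in E}C_u+d_v-R_v. \tag{2}$$

The next lemma describes what one step can do, and how to repeat that step with fewer cells.

**Lemma 2.1.**

*(a) If $v$ has $p$ live cells before a step, applies $m$ updates in it, and has $n$ live cells after it, then*
$$m\le n\qquad\text{and}\qquad m+p\le 2n. \tag{3}$$

*(b) Let integers $m\ge0$ and $p,n\ge1$ satisfy (3). Suppose $v$ holds $K$ cells, including its home cell, and at most $p$ of them are live. Then within $\max\{1,\lceil m/K\rceil\}$ steps it can apply any $m$ available updates and be left with at most $n$ live cells.*

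*Proof.* (a) Suppose the step contains $g$ merges. The targets of all operations are distinct and live afterwards, so $m+g\le n$. Also $p-g\le n$. These two inequalities give (3).

(b) Let $p'\le p$ cells be live. If $p'>n$, keep $n$ live cells, including the home cell. Merge the other $p'-n$ into distinct kept cells, and apply the updates to $m$ further kept cells. Since $(p'-n)+m\le n$, this takes one step.

If $p'\le n$, choose $\min\{K,n\}$ cells that include all the live ones, and spread the updates evenly over them. This takes at most one step if $n\le K$, and $\lceil m/K\rceil$ steps otherwise. ∎

## 3 Reuse over Paths versus Global Reuse

### 3.1 Replaying an Execution along Paths

We first show how to pay for arc weights with a combination of flow and delay.

**Lemma 3.1.** *Let $G$ be a DAG in which every node lies on an $s$–$t$ path. Let its arcs have nonnegative integer weights $w_e$ with sum $W$, and let $B\ge0$ be an integer. There are an integral $s$–$t$ flow $f$ of value $B$ and integers $\tau_x$ such that $\tau_s=0$, $\tau_t\le W/(B+1)$, and*
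$$\tau_y-\tau_x\ \ge\ \Big\lfloor \frac{w_e}{f_e+1}\Big\rfloor\qquad\text{for every arc } e=(x,y).$$
*They can be computed in time polynomial in $B$ and the input size.*

*Proof.* Among integral flows of value $B$, let $f$ maximize
$$\sum_e\sum_{j=1}^{f_e}\lfloor w_e/j\rfloor .$$
The marginal gains are non-increasing, so this is a minimum-cost flow problem with $B$ unit-capacity copies of each arc.

Form the residual graph as follows. Give each arc $e$ length $\lfloor w_e/(f_e+1)\rfloor$. If $f_e\ge1$, add its reverse with length $-\lfloor w_e/f_e\rfloor$. An arc and its own reverse have total length at most zero. Any other simple cycle of positive length would improve $f$. Hence there are no positive cycles.

Let $\tau_x$ be the length of a longest residual path from $s$ to $x$. The forward arcs give the inequality in the lemma, and in particular $\tau_y-\tau_x\ge0$. The reverse arcs give $f_e(\tau_y-\tau_x)\le w_e$, which also holds when $f_e=0$.

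Push one more unit along a longest simple residual $s$–$t$ path. This gives a flow $f'$ of value $B+1$. If $f'_e=f_e+1$, then $e$ lies on that path, so $\tau_y-\tau_x=\lfloor w_e/f'_e\rfloor$. Otherwise $f'_e\le f_e$. In both cases $f'_e(\tau_y-\tau_x)\le w_e$. By flow conservation,
$$(B+1)\,\tau_t=\sum_{e=(x,y)}f'_e(\tau_y-\tau_x)\le W.\qquad∎$$

**Theorem 3.2.** *Suppose $D$ has an execution with running time $T$ and race count $R$, using any number of extra cells. For every $B'\ge0$ it has an execution that routes $B'$ cells along paths and has running time at most $T+R/(B'+1)$. The second execution can be computed from the first in polynomial time.*

*Proof.* Build a DAG $G$ from the given execution. Its nodes are $(s,0)$ and the pairs $(v,i)$ with $v\ne s$ and $\min_{(u,v)\in E}C_u\le i\le C_v$. It has two kinds of arcs:

- a *step arc* from $(v,i-1)$ to $(v,i)$, of weight $(m_{v,i}-1)_+$;
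- for each $(u,v)\in E$, a *transfer arc* from $(u,C_u)$ to $(v,C_u)$, of weight $0$.

Every node lies on a path from $(s,0)$ to $(t,T)$, and the total weight is $R$. Apply Lemma 3.1 with flow value $B'$. Decompose the flow into $B'$ paths. Their transfer arcs form $s$–$t$ paths of $D$, and we route one cell along each.

Put $\phi(v,i)=i+\tau_{(v,i)}$. This function is non-decreasing along the arcs of $G$. The new finishing times are $C'_v=\phi(v,C_v)$. We replay step $i$ of $v$ between times $\phi(v,i-1)$ and $\phi(v,i)$. We maintain the invariant that $v$ has no more live cells at time $\phi(v,i)$ than it originally had at time $i$. Initially only its home cell is live.

Consider a step arc from $(v,i-1)$ to $(v,i)$ with flow $a$, and let $m=m_{v,i}$. If $(u,v)\in E$ and $C_u\le i-1$, then $G$ has a path from $(u,C_u)$ to $(v,i-1)$. Hence $C'_u\le\phi(v,i-1)$.

This has two consequences. All $m$ updates are available when the replay of the step begins. Also, the $a$ cells whose paths use this step arc have reached $v$ by then, because each entered through such an arc $(u,v)$. No cell leaves $v$ before $C'_v$, so $v$ holds at least $a+1$ cells, counting its home cell.

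The time available for the replay is at least
$$1+\Big\lfloor\frac{(m-1)_+}{a+1}\Big\rfloor=\max\Big\{1,\Big\lceil\frac m{a+1}\Big\rceil\Big\}.$$
The original step satisfies (3), so Lemma 2.1(b) replays it and preserves the invariant.

At time $C'_v$ all updates of $v$ are applied and only its home cell is live. Its extra cells are therefore empty and can move on. Finally, $C'_t=T+\tau_{(t,T)}\le T+R/(B'+1)$.

For the time bound we may assume $B'\le R\le|E|$, since $B'=R$ already forces the integer $\tau_{(t,T)}$ to be zero. ∎

### 3.2 The Exact Price of Reuse over Paths

**Theorem 3.3.** *For all integers $B,B'\ge0$,*
$$\sup_D\ \frac{T_{\rm path}(B')}{T_{\rm glob}(B)}=1+\frac B{B'+1}.$$

*Proof.* The upper bound follows from (1) and Theorem 3.2.

For the lower bound, let $K=B'+1$ and let $X$ be a large integer. Join $s$ to $t$ by $K$ internally disjoint branches, each with $(K-1)X+1$ internal vertices. On branch $j$, internal vertex number $(j-1)X+1$ is *heavy*: it has $(B+1)X$ parallel incoming arcs. Every other internal vertex has one incoming arc.

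A global manager lends all $B$ cells to the heavy vertex of branch $j$ from time $(j-1)(X+B)$ to time $j(X+B)$. This suffices for $X$ steps of updates and $B$ merges. Allowing $K$ steps for the sink gives $T_{\rm glob}(B)\le KX+KB+K$.

If $B'$ cells are routed along paths, some branch receives none. That branch takes $(K-1)X+(B+1)X=(K+B)X$ steps. Now let $X\to\infty$. ∎

### 3.3 The Makespan Objective

Lemma 3.1 also compares the two policies in the model of [5]. There, job $v$ starts after all its predecessors finish and takes time $t_v(r)$ with $r$ units of resource. Each $t_v$ is non-increasing. Under global reuse, a job holds its units while it runs.

**Corollary 3.4.** *Suppose the durations are integers and, for some positive integer $\gamma$,*
$$t_v(a)\le t_v(r)+\frac{\gamma\, r\,t_v(r)}{a+1}\qquad\text{for all } v \text{ and all } a<r.$$
*If global reuse of $B$ units achieves makespan $T$, then reuse of $B'$ units over paths achieves makespan at most $(1+\frac{\gamma B}{B'+1})T$.*

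*Proof.* Let job $v$ use $r_v$ units in the global schedule. Replace each job by an arc of weight $\gamma r_vt_v(r_v)$, and give the precedence arcs weight zero. The total weight is at most $\gamma BT$. Apply Lemma 3.1 with flow value $B'$.

If job $v$ receives $a$ units, its duration grows by at most $\lfloor\gamma r_vt_v(r_v)/(a+1)\rfloor$. This is at most the increase of $\tau$ along its arc. On any path the old durations sum to at most $T$, and the increases sum to at most $\gamma BT/(B'+1)$. ∎

The hypothesis holds with $\gamma=1$ whenever $(r+1)t_v(r)$ is non-decreasing.

It holds with $\gamma=2$ for both reducers of [5]. A reducer with $p$ leaves, $2\le p\le r$, takes time $t_v(r)=\lceil d_v/p\rceil+o(p)$, where the overhead $o(p)$ is $p$ or $\log_2p+1$. With $a\ge p$ units nothing is lost. With $a<p$ units we can use $p'$ leaves, where $(a+1)/2\le p'<p$. Here $p'=1$ means no reducer and no overhead. Hence $t_v(a)\le 2d_v/(a+1)+t_v(r)$, and $d_v\le r\,t_v(r)$.

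With equal budgets, the makespan of either reducer therefore grows by a factor less than $3$.

## 4 Approximation Algorithms

By Theorem 3.2, it is enough to find an execution that is short and has few races, without regard to its space. We obtain its finishing times from a linear program.

Fix a vertex $v\ne s$. *Backward step* $j$ is step $C_v-j+1$. The *slack* of an arc $(u,v)$ is $C_v-C_u$. The arc may be applied in backward step $j\ge1$ exactly when $j$ is at most its slack.

### 4.1 A Reducer for Staggered Arrivals

A balanced binary reducer makes even the last update pay for the whole height of the tree. We need a reducer in which late updates pay less.

Let $F_0=0$, $F_1=F_2=1,\dots$ be the Fibonacci numbers. For $k\ge1$ define
$$\ell_k=\max\{j:F_j\le k\},\qquad \mu_k=\frac1k\sum_{j=1}^k\big(1+\lceil\log_2j\rceil\big).$$
Then $\ell_1=2$ and $\ell_{k+1}-\ell_k\in\{0,1\}$. Exactly $F_{j-1}$ values of $k$ have $\ell_k=j$.

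**Lemma 4.1.** *Assign each incoming arc of $v$ to a backward step no larger than its slack, with at most $\min\{F_{j-1},K\}$ arcs in backward step $j$. With $K$ cells, including its home cell, $v$ can apply every arc in its assigned step and finish at time $C_v$.*

*Proof.* In backward step $j$ use Lemma 2.1(b) with $p=F_{j+2}$ and $n=F_{j+1}$. Condition (3) holds because $F_{j-1}\le F_{j+1}$ and $F_{j-1}+F_{j+2}=2F_{j+1}$. One step suffices because $m\le K$. After backward step $1$, only $F_2=1$ cell is live. ∎

**Lemma 4.2.** *For every $k\ge1$ we have $\ell_k\le2\mu_k$.*

*Proof.* Since $\mu_k$ is non-decreasing, it suffices to show $2\mu_{F_j}\ge j$ for $j\ge2$. For $j=2,3,4,5$ the values of $\mu_{F_j}$ are $1,\frac32,2,\frac{13}5$.

For $j\ge6$ we have $F_j\ge2^{j/2}$, because $F_6=8$, $F_7=13$ and $F_{j+2}\ge2F_j$. So it remains to show $\mu_k\ge\log_2k$. Write $h=\lceil\log_2k\rceil=\log_2k+\delta$ with $0\le\delta<1$. Then $\sum_{j\le k}\lceil\log_2j\rceil=kh-2^h+1$, and hence
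$$\mu_k\ge\log_2k+1+\delta-2^\delta\ge\log_2k.\qquad∎$$

### 4.2 Global Reuse and Reuse over Paths

**Linear programming formulation.** We use nonnegative variables $x_v$ for finishing times and $y_v$ for race counts. For a set $S$ of $k\ge1$ arcs entering $v$, let
$$A(S)=\frac1k\sum_{(u,v)\in S}(x_v-x_u)$$
be its average slack. We minimize $x_t$ subject to $x_s=0$, $\sum_vy_v\le Bx_t$, and the following constraints for all $v$ and $S$:
$$A(S)\ge\mu_k, \tag{4}$$
$$A(S)\ge\tfrac{k+1}2-y_v, \tag{5}$$
$$A(S)\ge\tfrac49(k+2)-\tfrac23y_v\qquad\text{if }k\ge7. \tag{6}$$
For given $v$ and $k$, the average is smallest on the $k$ arcs with the largest $x_u$. Sorting therefore gives a separation oracle, and the LP can be solved in polynomial time.

**Lemma 4.3.** *The value of the LP is at most $T_{\rm glob}(B)$.*

*Proof.* Take an optimal execution and set $x_v=C_v$ and $y_v=R_v$. The budget constraint is (1).

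Fix $v$ and $S$, and let $\sigma_1\le\dots\le\sigma_k$ be the slacks in $S$. The last $\sigma_j$ steps of $v$ contain at least $j$ updates. Let $m_j$ be the number of updates in backward step $j$, and $n_j$ the number of live cells after it. Then $n_1=1$, and (3) gives $m_j\le n_j$ and $m_j+n_{j+1}\le2n_j$.

*Constraint (4).* The quantity $m_1+\dots+m_{j-1}+n_j$ equals $1$ for $j=1$ and at most doubles when $j$ increases by one. Hence $m_1+\dots+m_j\le2^{j-1}$. It follows that $\sigma_j\ge1+\lceil\log_2j\rceil$. Average over $j$.

*Constraint (5).* We have $\sigma_j\ge j-R_v$. Average over $j$.

*Constraint (6).* If $R_v=0$, this follows from (5), since $\frac{k+1}2\ge\frac49(k+2)$ for $k\ge7$.

Suppose $R_v\ge1$. We claim that $m_1+\dots+m_j\le j+R_v-1$. This is clear if every term is at most $1$. Otherwise $n_i\ge2$ for some $i\le j$. The smallest such $i$ has $n_{i-1}=1$, which forces $m_{i-1}=0$. So at most $j-1$ of these steps contain updates, and the claim follows.

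The claim gives $\sigma_j\ge1+(j-R_v)_+$, and therefore
$$A(S)\ge1+\frac{(k-R_v)_+^2}{2k}\ge1+\frac49k-\frac23R_v.$$
For $R_v\le k$, the two sides of the last inequality differ by $(k-3R_v)^2/(18k)\ge0$. For $R_v>k$ that inequality is immediate. This implies (6). ∎

**Rounding.** We stretch the LP's finishing times by a factor $\lambda$ and round them down.

**Lemma 4.4.** *Let $(\lambda,\beta)$ be $(2,4)$ or $(\frac94,\frac32)$. From an optimal LP solution one can compute in polynomial time an execution with $C_v=\lfloor\lambda x_v\rfloor$ and $R_v\le\beta y_v$ for all $v$.*

*Proof.* Fix $v\ne s$ and give it $d=d_v$ private extra cells. Number its incoming arcs so that their LP slacks $x_v-x_u$ are $z_1\le\dots\le z_d$. Then $z_k\ge A(S)$ for the set $S$ of the first $k$ arcs.

After rounding, arc $k$ has integer slack $\sigma_k\ge\lfloor\lambda z_k\rfloor$. By (4) and Lemma 4.2, $\sigma_k\ge\ell_k$. Put
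$$b=\max_k\,(k+1-\sigma_k).$$
If $b\le1$, apply arc $k$ to the home cell in backward step $k$. There are no races.

Suppose $b\ge2$. Assign arc $k$ to backward step
$$p_k=\max\{\ell_k,\ k+1-b\}\le\sigma_k.$$
Since $k+1-\ell_k$ is non-decreasing, $p_k=\ell_k$ on an initial segment of the arcs. After that segment $p_k=k+1-b>\ell_k$, so each remaining arc is alone in its step. Backward step $j$ thus receives at most $F_{j-1}$ arcs, and Lemma 4.1 applies. The occupied backward steps are exactly $2,\dots,p_d$. Hence
$$R_v=d-(p_d-1)\le b.$$

It remains to bound $b$. Let $k$ attain the maximum that defines it.

If $\lambda=2$, then (5) gives $\sigma_k>2z_k-1\ge k-2y_v$. So $b-1<2y_v$, and $b\le2(b-1)<4y_v$.

Now let $\lambda=\frac94$. For $k=1,\dots,6$ the values of $k\mu_k$ are $1,3,6,9,13,17$, each at least $\frac49k^2$. For these $k$, constraint (4) gives $\sigma_k\ge k$, contrary to $b\ge2$. So $k\ge7$, and (6) gives $\sigma_k>\frac94z_k-1\ge k+1-\frac32y_v$. Hence $b<\frac32y_v$.

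The execution has polynomial length because $x_t\le T_{\rm glob}(B)\le|E|$. ∎

**Theorem 4.5.** *Given $D$, $B$ and $B'$, one can compute in polynomial time an execution that routes $B'$ cells along paths and has running time at most*
$$\min\Big\{2+\frac{4B}{B'+1},\ \ \frac94+\frac{3B}{2(B'+1)}\Big\}\cdot T_{\rm glob}(B).$$
*The factor is less than $15/4$ for $B'=B$, and at most $2+\varepsilon$ for $B'=\lceil4B/\varepsilon\rceil$.*

*Proof.* Lemmas 4.3 and 4.4 give an execution with running time at most $\lambda T_{\rm glob}(B)$ and race count at most $\beta B\,T_{\rm glob}(B)$. Apply Theorem 3.2, and take the better of the two choices of $(\lambda,\beta)$. ∎

### 4.3 No Reuse

**Theorem 4.6.** *Without reuse, one can compute in polynomial time an execution with at most $B$ extra cells and running time at most $6\,T_{\rm none}(B)$. For $0<\varepsilon\le1$, one can also compute one with at most $6B/\varepsilon^2$ extra cells and running time at most $(2+\varepsilon)T_{\rm none}(B)$.*

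*Proof.* Minimize $x_t$ subject to $x_s=0$, constraints (4), $\sum_vr_v\le B$, and
$$A(S)\ge \tfrac12|S|\,\eta_v,\qquad (r_v,\eta_v)\in\operatorname{conv}\big\{(j,\tfrac1{j+1}):0\le j\le d_v\big\}$$
for every $v$ and every nonempty set $S$ of arcs entering $v$.

To see that this is a relaxation, let $r_v$ be the number of extra cells owned by $v$, capped at $d_v$, and let $\eta_v=1/(r_v+1)$. Then $v$ applies at most $r_v+1$ updates per step. So the $j$-th smallest slack in $S$ is at least $j\eta_v$.

Solve the LP and define $z_k$ as before. Convexity gives $\eta_v\ge1/(r_v+1)$, so $k\le2(r_v+1)z_k$.

Suppose $v$ receives $K$ cells, including its home cell. Assign arc $k$ to backward step
$$p_k=\ell_k+\Big\lfloor\frac{k-1}K\Big\rfloor\le\Big(2+\frac{2(r_v+1)}K\Big)z_k .$$
Both summands of $p_k$ are non-decreasing in $k$, so arcs that share a step agree in both. Backward step $j$ therefore receives at most $\min\{F_{j-1},K\}$ arcs. By Lemma 4.1, the finishing times $\lfloor\lambda x_v\rfloor$ are feasible whenever $p_k\le\lambda z_k$ for all arcs.

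Taking $K=\lfloor r_v\rfloor+1$ respects the budget and permits $\lambda=6$.

For the second statement take $\lambda=2+\varepsilon$. If $r_v\le\varepsilon/2$, give $v$ no extra cell and apply arc $k$ in backward step $k\le\lambda z_k$. Otherwise take $K=\lceil2(r_v+1)/\varepsilon\rceil$. Then $p_k\le\lambda z_k$, and $K-1\le2(r_v+1)/\varepsilon\le6r_v/\varepsilon^2$. ∎

## 5 NP-Hardness

The factor $2$ in Section 4 comes from averaging slacks. A vertex without extra cells needs average slack $d$ if its $d$ updates arrive together, but only about $d/2$ if they arrive one per step. We show that this loss cannot be avoided.

**Theorem 5.1.** *Fix $\varepsilon\in(0,1)$ and an integer $c\ge1$. Unless P = NP, no polynomial-time algorithm, given $D$ and $B$, always finds an execution with $cB$ globally managed cells and running time at most $(2-\varepsilon)\,T_{\rm none}(B)$.*

The algorithm is given the most permissive policy and is compared with the most restrictive one. The theorem therefore covers all three rows of Table 1.

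We reduce from vertex cover in $k$-uniform hypergraphs. Dinur, Guruswami, Khot and Regev [7] proved that, for every $k\ge3$ and $\delta>0$, it is NP-hard to approximate within $k-1-\delta$.

The main gadget has $k$ inputs and uses no extra space. It finishes almost twice as early if any one input is fast, because the fast input lets all arrivals inside the gadget be staggered.

Fix an even integer $g\ge40/\varepsilon$, and put $\theta=1/g$ and $k=cg^3+2$. Then
$$(2-\varepsilon)(\tfrac12+9\theta)<1-2\theta. \tag{7}$$

### 5.1 A Tree That Can Be Staggered in $k$ Ways

**Lemma 5.2.** *There is an integer $q$, depending only on $k$ and $\theta$, with the following property. For all $\nu_1,\dots,\nu_k\in[0,1]$ with sum $2$, there are permutations $\pi_1,\dots,\pi_k$ of $\{1,\dots,q\}$ such that $\sum_i\nu_i\pi_i(x)\le(1+\theta)q$ for every $x$.*

*Proof.* Let $j$ be the first index at which the prefix sum of the $\nu_i$ exceeds $1$. The three groups $\{i<j\}$, $\{j\}$ and $\{i>j\}$ each have total weight at most $1$. Their weights are therefore the side lengths of a possibly degenerate triangle. The directions of its sides give unit vectors $e_i\in\mathbb R^3$, constant on each group, with $\sum_i\nu_ie_i=0$.

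Let $X$ be uniform on the unit sphere. By Archimedes' theorem, each $Y_i=(1+\langle e_i,X\rangle)/2$ is uniform on $[0,1]$. Moreover $\sum_i\nu_iY_i=1$ always.

Draw $q$ independent samples of $X$. Let $\pi_i(x)$ be the rank of the $x$-th value $Y_i^{(x)}$ among the $q$ values of $Y_i$. Ties have probability zero. By the Glivenko–Cantelli theorem and a union bound over $i$, some $q=q(k,\theta)$ gives positive probability to the event that $\pi_i(x)/q\le Y_i^{(x)}+\theta/2$ for all $i$ and $x$. Multiply these inequalities by $\nu_i$ and sum over $i$. ∎

Let $L=\lceil2\theta^{-2}\ln k\rceil$.

**Lemma 5.3.** *There is a rooted tree in which every internal node has $q$ children, with a vector $a(w)\in\mathbb Z_{\ge0}^k$ at each node $w$ and a label in $\{1,\dots,k\}$ at each leaf, such that:*

1. *The root has vector $0$. For each internal node $w$ and each $i$, the increments $a_i(w')-a_i(w)$ over the children $w'$ of $w$ are $1,\dots,q$ in some order.*
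2. *Every leaf $w$ has depth between $L/2$ and $L$, and satisfies $a_i(w)\le(\frac12+\theta)qL$ for all $i$.*
3. *If a leaf $w$ has depth $n<L$ and label $j$, then $a_i(w)\le(\frac nL-\frac12+6\theta)qL$ for all $i\ne j$.*

*Proof.* Grow the tree from the root. A node is a leaf if it has depth $L$ or some coordinate at least $qL/2$. Its label is the index of a largest coordinate. Define
$$\Phi(w)=\sum_{i<j}\exp\big(\theta\,(a_i(w)+a_j(w))/q\big).$$

At an internal node $w$, let $\omega_{ij}=\omega_{ji}$ be the share of the pair $\{i,j\}$ in this sum. Let $\nu_i=\sum_{j\ne i}\omega_{ij}$. These numbers lie in $[0,1]$ and sum to $2$. Take the permutations from Lemma 5.2, and give the $x$-th child $w'$ the coordinates $a_i(w')=a_i(w)+\pi_i(x)$.

Property 1 holds by construction. Property 2 holds because each increment is at most $q\le\theta qL$.

Since $e^z\le1+z+z^2$ on $[0,1]$, every child satisfies
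$$\frac{\Phi(w')}{\Phi(w)}=\sum_{i<j}\omega_{ij}\,e^{\theta(\pi_i(x)+\pi_j(x))/q}\le1+\frac\theta q\sum_i\nu_i\pi_i(x)+4\theta^2\le e^{\theta+5\theta^2}.$$
At the root $\Phi\le k^2$. So at depth $n\le L$, for all $i\ne j$,
$$\frac{a_i(w)+a_j(w)}q\le n+5\theta n+\frac{2\ln k}\theta\le n+6\theta L.$$
A leaf of depth $n<L$ with label $j$ has $a_j(w)\ge qL/2$. Subtracting gives Property 3. ∎

The tree depends only on $\varepsilon$ and $c$, so it is a fixed part of the reduction.

### 5.2 The Reduction

Let $(U,\mathcal E)$ be a $k$-uniform hypergraph with at least one hyperedge, and let $\kappa\in\{1,\dots,|U|\}$. Set
$$B=g^2\kappa,\qquad N=cgB+1,\qquad M=g\big(|U|+N|\mathcal E|+g^2\big),\qquad H=qLM.$$
Then $\theta H$ is an integer, and $\theta H\ge|U|+N|\mathcal E|+g^2$.

**Element gadget.** For each $u\in U$ create vertices $u^{(1)},\dots,u^{(g/2)}$, and write $u^{(0)}=s$. Join $u^{(h-1)}$ to $u^{(h)}$ by $\theta H$ parallel arcs. Add one arc from $u^{(g/2)}$ to $t$.

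**Hyperedge gadget.** For each hyperedge $\{u_1,\dots,u_k\}$ create $N$ copies of the tree of Lemma 5.3. Each copy is a separate gadget. Join every child to its parent by $M$ parallel arcs, and join the root to $t$ by one arc. A leaf of depth $n$ and label $j$ has a single incoming arc, from $u_j^{(h)}$, where
$$h=\lceil g(1-n/L)\rceil .$$
Property 2 ensures $0\le h\le g/2$.

The resulting DAG has polynomial size, and $d_t\le\theta H$.

**Lemma 5.4.** *If the hypergraph has a vertex cover of size at most $\kappa$, then $T_{\rm none}(B)\le(\frac12+9\theta)H$. Conversely, from any execution with $cB$ globally managed cells and running time less than $(1-2\theta)H$, one can compute in polynomial time a vertex cover of size at most $(k-2)\kappa$.*

*Proof.* **Forward direction.** For each $u$ in the cover, give $g$ extra cells to every vertex of its gadget. This uses at most $B$ cells. Each such vertex takes at most $\theta^2H+1$ steps for its updates and $g$ steps for its merges. The whole gadget thus finishes by time $2\theta H$. In every other element gadget, $u^{(h)}$ finishes at time $h\theta H\le H/2$.

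Consider a hyperedge gadget, and choose $i$ with $u_i$ in the cover. We show that each of its nodes $w$ can finish, without extra cells, at time
$$C_w=(\tfrac12+8\theta)H-M\,a_i(w).$$

Let $w$ be a leaf of depth $n$. By Property 2, $C_w\ge7\theta H$. This suffices if its incoming arc starts at $s$ or in the gadget of a cover element. Otherwise $n<L$ and the label of $w$ differs from $i$. Then Property 3 gives
$$C_w\ge(1-n/L+2\theta)H\ge h\theta H+1,$$
which again suffices.

Let $w$ be internal. By Property 1, its children finish at times $C_w-M,\,C_w-2M,\dots,C_w-qM$. Apply the $M$ updates from each child in the $M$ steps right after that child finishes. These intervals are disjoint and end by time $C_w$.

All predecessors of $t$ therefore finish by $(\frac12+8\theta)H$. The sink needs at most $\theta H$ further steps.

**Backward direction.** Call a gadget *busy* if the race counts of its vertices sum to at least $\theta H$. The gadgets are vertex-disjoint, and $R\le cBH$ by (1). So at most $cgB=(k-2)\kappa$ gadgets are busy. We claim that the elements with busy gadgets form a vertex cover.

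Suppose some hyperedge contains no such element. Since $N>cgB$, one of its $N$ gadgets is not busy. Start at the root of that gadget and repeatedly move to an earliest-finishing predecessor, until $s$ is reached.

The walk passes $n$ internal tree nodes of in-degree $qM$, then a leaf of depth $n$, and then $h\ge g(1-n/L)$ vertices of in-degree $\theta H$ in one element gadget. Neither gadget is busy. Summing (2) along the walk shows that the root finishes no earlier than
$$nqM+h\theta H-2\theta H\ \ge\ \tfrac nLH+\big(1-\tfrac nL\big)H-2\theta H=(1-2\theta)H.$$
This contradicts the assumed running time. ∎

*Proof of Theorem 5.1.* Suppose such an algorithm exists. Run it on the instance for each $\kappa$, and return the smallest set of busy elements that is a vertex cover. When $\kappa$ is the minimum cover size, Lemma 5.4 and (7) guarantee a cover of size at most $(k-2)\kappa$. By [7], P = NP. ∎

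## 6 Conclusion

For offline DAGs with unit-time operations and unlimited processors, routing space along paths loses a worst-case factor of exactly $2-\frac1{B+1}$ against a global memory manager. A budget of $\lceil B/\varepsilon\rceil$ cells reduces the factor to $1+\varepsilon$. In the same model, the actual running time has a constant-factor approximation under all three policies of [5]. When any constant-factor increase in space is allowed, the approximation threshold is $2$ under each of them, unless P = NP.

We have not determined the best ratio when the budget must be met exactly. It lies between $2$ and $15/4$ with reuse, and between $2$ and $6$ without it. Our algorithms also do not cover DAGs that are revealed only as the program runs.

## Appendix A: Minimum Makespan versus Minimum Running Time

*Proof of Observation 1.1.* Let $B=2^h$ with $h\ge1$, and let $n=4B^2$. Take vertices $s=u_0,u_1,\dots,u_n$ with arcs $(u_i,u_j)$ for all $i<j$. Add a vertex $w$ with $nB$ parallel arcs from $s$. Join $u_n$ and $w$ to $t$. Put $Q=\sum_jd_{u_j}=n(n+1)/2$, so that
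$$Q/B>2nB\ge n(h+3).$$

In [5], a binary reducer with $2^j$ cells is charged $\lceil d/2^j\rceil+j+1$ for $d$ updates, with the height capped where it stops helping. A vertex of in-degree $d$ is therefore charged at most $d/B+h+3$ if it receives $B$ cells. It is charged at least $2d/B$ if it receives fewer. The charge at $t$ is the same for every routing, so we omit it.

Sending all cells along $u_0,u_1,\dots,u_n$ gives makespan at most
$$\max\{Q/B+n(h+3),\ nB\}<2Q/B.$$
If any cell passes through $w$, each of $u_1,\dots,u_n$ receives fewer than $B$ cells, and the makespan is at least $2Q/B$. So every makespan-optimal routing gives $w$ no cell, and its running time is at least $nB$.

Now send all cells through $w$, which then finishes by time $n+h+1$. Each $u_j$ finishes at time $j$ without extra cells, by applying the arc from $u_i$ in step $i+1$. The running time is at most $n+h+3\le2n$. The ratio is at least $B/2$. ∎
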